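# A Square-Root Law for Sample-Based Planning in Learned DBNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based reinforcement learners for Dynamic Bayesian Networks (DBNs) usually wait until their model is accurate before a planner may rely on it. With $F$ uncertain factors, this takes $\Omega(F/\epsilon^2)$ samples for each row of the conditional probability tables. We ask how many samples the *planner* needs, given that a sample-based planner answers only for the states the agent meets. For horizon $H$ and large $F$, the answer is $\Theta(H^{3/2}\sqrt F/\epsilon)$. The maximum-likelihood DBN attains this bound long before it is accurate. No learner that outputs a DBN on the true graph, without consulting the rewards, does better. We trace the $\sqrt F$ cost to the reuse of samples at different depths of the lookahead, and show that it disappears when the planner is given a separately learned DBN for each depth.

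## Introduction

A DBN describes an exponentially large Markov Decision Process (MDP) with a small number of parameters, and these can be learned from a polynomial amount of experience (Kearns and Koller 1999). Walsh, Goschin, and Littman (2010) turned this fact into a complete agent. They attached a Knows What It Knows (KWIK) model learner (Li, Littman, and Walsh 2008) to a sample-based planner, such as Sparse Sampling (SS) (Kearns, Mansour, and Ng 2002) or their own Forward Search Sparse Sampling (FSSS). The planner uses the learned DBN as a simulator.

The two halves of that agent are held to different standards. The planner escapes the size of the state space by choosing an action for one state at a time. The learner must predict the entire next-state distribution wherever it makes a prediction at all. How much data could be saved if the learner only had to be good enough for the planner?

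We measure data by the number $m$ of samples per table row, which is the threshold at which a learner declares a row known. Returns lie in $[0,1]$ and $A$ is the action set.

| Requirement | Samples per row |
|---|---|
| $\epsilon$-optimal at every state, by any method | $\Omega(F/\epsilon^2)$ |
| $\epsilon$-optimal from a given start, planning in one learned DBN | $\Theta(H^{3/2}\sqrt F/\epsilon)$ for large $F$ |
| The same, with one learned DBN per depth | $O(H^4\ln\lvert A\rvert/\epsilon^2)$ |

The middle line is our main result. To establish it, we (1) show that planning in the maximum-likelihood DBN is nearly equivalent to planning in a world where factors occasionally repeat their earlier outcomes, (2) bound the harm done by these repeats, and (3) construct a domain in which every learner suffers that harm. Both bounds hold at all sizes covered by their statements, and they match once $F\ge H^5\ln^2|A|/\epsilon^2$.

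## Learning and Planning in Factored Models

We begin with the setting, and then explain why the KWIK standard costs a number of samples linear in $F$.

### DBNs and Their Learners

A state consists of $F$ *uncertain* factors with values in $\{-1,+1\}$ and any number of finite-valued *known* factors. Given a state $s$ and action $a$, all factors of the next state are drawn independently. The tables of the known factors are given. Uncertain factor $j$ is drawn from a *row* $r_j(s,a)$ of its own table, selected by the values of its parents, which may include the action. The graph is given, and each such row has one unknown probability. We write $T(s,a,\cdot)$ for the resulting transition function and assume $|A|\ge2$.

An episode starts at a given state $s_0$ and lasts $H$ steps. The rewards $R_t(s,a)$ for $t<H$ and the final reward $R_H(s)$ are available to the planner. They are arbitrary nonnegative functions whose sum along any sequence of states and actions is at most 1. A discounted problem cut off at horizon $H$ has this form after scaling.

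The data $Z$ consist of $m\ge1$ samples $Z_{r,1},\dots,Z_{r,m}$ from each unknown row $r$, all independent.

**Definition 1.** *A **stationary learner** is a possibly randomized map from the graph, the known tables and $Z$ to one probability for each unknown row. It may know $H$ and $\epsilon$, but it does not see the rewards. The **maximum-likelihood (ML) learner** returns the empirical frequencies.*

Smoothed estimates, posterior means and posterior samples are all stationary learners. We write $\hat T,\hat V_t,\hat Q_t$ for the learned model's transitions and optimal value functions, and $V^*$ for the true optimal value of $s_0$.

### Sample-based Planners

We use the finite-horizon form of the planning criterion of Walsh, Goschin, and Littman (2010).

**Definition 2.** *A planner is **$\xi$-accurate** if, given a model, a time $t$ and a state $s$, it uses fresh randomness to return an action $a$ with $\mathbb E\,\hat Q_t(s,a)\ge\hat V_t(s)-\xi$.*

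SS and FSSS can meet this criterion for any $\xi>0$, with a number of simulator calls independent of the number of states. A smaller $\xi$ costs computation but no data.

The agent learns its model from $Z$ and then calls the planner at each real state of the episode. Its **loss** is $V^*$ minus its expected return, where the expectation includes the draw of $Z$.

Below, $\mathrm{KL}$ is relative entropy and $I$ is mutual information, both in nats. We use their chain rules and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ (Cover and Thomas 2006).

### A Negative Case for Accuracy at Every State

Both of our lower bounds use the following standard form of Assouad's argument (Tsybakov 2009). A *coin* is an uncertain factor with no parents.

**Lemma 1.** *Let $F$ coins have means $\kappa\theta_j$, where $\theta\in\{\pm1\}^F$ and $m\kappa^2\le1/9$. For every estimator of $\theta$, there is a $\theta$ for which at least $F/8$ signs are wrong with probability at least $1/7$.*

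*Proof.* Since $\kappa\le1/3$, the relative entropy between $m$ draws with mean $\kappa$ and $m$ draws with mean $-\kappa$ is $m\kappa\ln\frac{1+\kappa}{1-\kappa}\le3m\kappa^2\le1/3$. Their total variation distance is therefore below $1/2$. For uniform $\theta$, each sign is then wrong with probability at least $1/4$. The fraction $W$ of wrong signs satisfies $\frac14\le\mathbb EW\le\frac18+\frac78\Pr[W\ge\frac18]$. Some $\theta$ attains at least the average probability. □

**Proposition 1.** *Let $F\ge16$, $\epsilon\le1/100$ and $m\le10^{-5}F/\epsilon^2$. For every method of turning the data into a policy, there is a domain with $H=1$ in which, with probability at least $1/7$, the policy is not $\epsilon$-optimal at some start state.*

*Proof.* Take coins $x_j$ as in Lemma 1, with $\kappa=100\epsilon/\sqrt F$. Known factors preserve a vector $v\in\{\pm1\}^F$ from the start state and record the action $a\in\{\pm1\}$. The final reward is $(2+ag)/4$, where
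$$g=\operatorname{Im}\prod_j\left(1+\mathrm i\,v_jx_j/\sqrt F\right),\qquad |g|\le\sqrt e<2.$$
By independence, $\mathbb Eg=\rho\sin(\varphi\langle v,\theta\rangle)$ with $\rho\ge1$ and $\varphi=\arctan(\kappa/\sqrt F)$. The argument of the sine lies in $[-1,1]$.

Suppose $|\langle v,\theta\rangle|\ge F/16$. Since $\sin u\ge0.84u$ and $\arctan u\ge0.78u$ on $[0,1]$, the values of the two actions differ by at least $\frac12(0.84)(0.78)(100\epsilon/16)>2\epsilon$. An $\epsilon$-optimal policy must then give probability above $1/2$ to the sign of $\langle v,\theta\rangle$.

Let $\theta$ and $\theta'$ differ in $k\ge F/8$ places. Choose $v$ to agree with $\theta$ in those places and to contribute 0 or 1 to the inner product elsewhere. Then $\langle v,\theta\rangle\ge k$ and $\langle v,\theta'\rangle\le1-k\le-F/16$. So no policy is $\epsilon$-optimal everywhere for both. A policy that is $\epsilon$-optimal everywhere thus determines $\theta$ with fewer than $F/8$ errors, and Lemma 1 applies. □

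In this domain, a model with $L_1$ error at most $\epsilon$ at every state–action pair yields a policy that is $\epsilon$-optimal everywhere. The threshold of a KWIK learner must therefore be $\Omega(F/\epsilon^2)$. However, the bad states depend on the data, and an agent starting from a given state need not meet them.

## Planning in the Maximum-Likelihood DBN

We now show that the agent behaves well with far fewer samples.

**Theorem 1.** *In every domain, the ML learner combined with any $\xi$-accurate planner has loss at most*
$$\frac{2H\sqrt{2HF}}{m}+4H^2\sqrt{\frac{\ln|A|}{m}}+H\xi .$$

The bound does not depend on the number of parents, rows or known factors.

### Proof of Theorem 1

Define
$$\Delta_t(s,a)=\sum_y\big(\hat T(s,a,y)-T(s,a,y)\big)\hat V_{t+1}(y).$$
Consider a real episode whose actions may depend on $Z$ and on the past. Telescoping the Bellman equations of the model gives
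$$\mathbb E\hat V_0(s_0)-\mathbb E[\text{return}]=\sum_{t<H}\mathbb E\big[\hat V_t(s_t)-\hat Q_t(s_t,a_t)\big]+\sum_{t<H}\mathbb E\Delta_t(s_t,a_t).\tag{1}$$

The ML transition function is unbiased, but $\mathbb E\Delta_t(s_t,a_t)$ need not vanish, for two reasons. The pair $(s_t,a_t)$ depends on the data, and so does $\hat V_{t+1}$. Lemmas 2 and 3 handle the first dependence, and Lemma 4 the second.

A transition of the ML model from $(s,a)$ can be generated as follows. Each uncertain factor $j$ picks an independent uniform index $J_j\in\{1,\dots,m\}$ and takes the value $Z_{r_j(s,a),J_j}$. Call these indices and values the *observation*. An observation reads only a $1/m$ share of each row it uses, which gives the following form of Shearer's inequality.

**Lemma 2.** *Fix $(s,a)$. Let $\mu$ be a law on $Z$ under which all samples are independent, and let $\nu$ be any law on $Z$. The induced laws $\mu^O,\nu^O$ of the observation satisfy $\mathrm{KL}(\nu^O\|\mu^O)\le\mathrm{KL}(\nu\|\mu)/m$.*

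*Proof.* Write $\nu_J,\mu_J$ for the marginals on the samples selected by the index vector $J$. The left side is the average of $\mathrm{KL}(\nu_J\|\mu_J)$ over $J$. Adding $k=1,\dots,m$ to every index, modulo $m$, selects $m$ disjoint sets of samples. Relative entropy to a product law is superadditive over disjoint sets, so $\sum_k\mathrm{KL}(\nu_{J+k}\|\mu_{J+k})\le\mathrm{KL}(\nu\|\mu)$. Now average over $J$. □

We compare the learned model with a process that involves no data. The **echo process** runs like the ML model, except that its tables of samples start out empty. When a factor picks an empty position, that position is filled with a fresh draw from the true row. When it picks a filled position, it repeats the value found there. A policy for this process may use the whole transcript so far, including the indices.

Let $U_t(s)$ be the optimal expected reward of the echo process started at state $s$ and time $t$. Let $U_t(s,a)$ be the same with the first action fixed. In the next lemma, $\hat V_t(s,a)$ means $\hat Q_t(s,a)$.

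**Lemma 3.** *Let $X$ be a random state or state–action pair with $I(Z;X)\le H\ln|A|$. Then*
$$\big|\mathbb E\hat V_t(X)-\mathbb EU_t(X)\big|\le\eta:=H\sqrt{\ln|A|/m}.$$

*Proof.* Take any rule that chooses actions from $Z$ and the transcript so far, and run it from $X$ in the ML model built from $Z$. The transcript lists $X$, the actions, the observations and the values of the known factors. Let $\mathcal P$ be its law, averaged over $Z$.

Let $\bar\pi$ be the echo policy that, after each prefix, draws the next action from its conditional law under $\mathcal P$. On prefixes of probability zero, $\bar\pi$ may be chosen freely. Let $\mathcal P'$ be the law of the transcript when $\bar\pi$ is run in the echo process, with the same law for $X$.

For a prefix $\tau$, let $\nu_\tau$ be the conditional law of $Z$ given $\tau$ in the first experiment. Let $\mu_\tau$ be the true law of $Z$ conditioned only on the values of the samples exposed in $\tau$. This is a product law. We track $D=\mathbb E\,\mathrm{KL}(\nu_\tau\|\mu_\tau)$ as the prefix grows.

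- Initially, $D=I(Z;X)\le H\ln|A|$.
- Appending an action $a$ leaves $\mu_\tau$ unchanged and increases $D$ by $I(Z;a\mid\tau)\le\ln|A|$.
- Appending an observation conditions both laws on the output of the same channel. By the chain rule, $D$ does not increase.
- Appending the known factors changes neither law.

Hence $D\le2H\ln|A|$ throughout.

Now apply the chain rule to $\mathrm{KL}(\mathcal P\|\mathcal P')$. The start, the actions and the known factors contribute nothing. After a prefix $\tau$, the next observation has law $\nu_\tau^O$ under $\mathcal P$ and $\mu_\tau^O$ under $\mathcal P'$. By Lemma 2, each of the at most $H$ observations contributes at most $2H\ln|A|/m$. Pinsker's inequality gives $\mathrm{TV}(\mathcal P,\mathcal P')\le\eta$, so the expected rewards differ by at most $\eta$.

First let the rule be an optimal policy of the ML model. It earns $\mathbb E\hat V_t(X)$, while $\bar\pi$ earns at most $\mathbb EU_t(X)$. Next let the rule be an optimal echo policy, so that $\bar\pi$ can be taken to be the rule itself. It earns $\mathbb EU_t(X)$ in the echo process and at most $\mathbb E\hat V_t(X)$ in the ML model. These two choices give the two inequalities. □

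So far $F$ has played no role. It enters only through the next lemma, which uses the replace-one argument of Bousquet and Elisseeff (2002).

**Lemma 4.** *For fixed $t,s,a$, we have $|\mathbb E\Delta_t(s,a)|\le\beta:=\sqrt{2HF}/m$.*

*Proof.* Form a next state $y$ by giving factor $j$ the first sample of row $r_j(s,a)$ and drawing the known factors from their tables. Permuting the samples within rows changes neither the model nor the law of $Z$. Therefore
$$\mathbb E\sum_{y'}\hat T(s,a,y')\hat V_{t+1}(y')=\mathbb E\hat V_{t+1}(y).$$
Let $Z'$ be $Z$ with these $F$ samples redrawn, and let $\hat V'$ be its value function. Then $Z'$ has the law of $Z$ and is independent of $y\sim T(s,a,\cdot)$. Thus
$$\mathbb E\Delta_t(s,a)=\mathbb E\big[\hat V_{t+1}(y)-\hat V'_{t+1}(y)\big].$$

The *affinity* of two laws $p,q$ is $\sum\sqrt{pq}$. The two models differ in at most one row per factor. Let $1-d_j$ be the affinity of the two versions of factor $j$'s row. Affinity is multiplicative over independent coordinates, so at every state–action pair the two transition laws have affinity at least $\prod_j(1-d_j)$.

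Fix a deterministic policy and a start state. Summing out one step at a time, from the last, shows that the two trajectory laws have affinity at least $\prod_j(1-d_j)^H\ge1-H\sum_jd_j$. Total variation distance is at most $\sqrt{2(1-\text{affinity})}$. Maximizing over policies gives
$$\max_y\big|\hat V_{t+1}(y)-\hat V'_{t+1}(y)\big|\le\Big(2H\sum_jd_j\Big)^{1/2}.$$

By Jensen's inequality, it remains to show $\mathbb Ed_j\le1/m^2$. Let $p$ be the row's true probability of $+1$. If $p\in\{0,1\}$, then $d_j=0$. Otherwise let $K\sim\mathrm{Bin}(m-1,p)$ count the $+1$s among the untouched samples. Independently of $K$, the redrawn sample changes with probability $2p(1-p)$, and in that case
$$d_j=\frac{(\sqrt{K+1}-\sqrt K)^2+(\sqrt{m-K}-\sqrt{m-K-1})^2}{2m}\le\frac1{2m}\Big(\frac1{K+1}+\frac1{m-K}\Big).$$
We have $\mathbb E\frac1{K+1}=\frac{1-(1-p)^m}{mp}\le\frac1{mp}$, and likewise $\mathbb E\frac1{m-K}\le\frac1{m(1-p)}$. Hence $\mathbb Ed_j\le1/m^2$. □

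We can now finish the proof of the theorem. Apply (1) first to a true optimal policy. Its trajectory is independent of $Z$, and the first sum in (1) is nonnegative. Lemma 4 gives
$$\mathbb E\hat V_0(s_0)\ge V^*-H\beta.\tag{2}$$

Next consider the agent's real trajectory. Each action adds at most $\ln|A|$ to its mutual information with $Z$, and real transitions add nothing. So Lemma 3 applies to both $(s_t,a_t)$ and $s_{t+1}$. It follows that
$$\mathbb E\Delta_t(s_t,a_t)=\mathbb E\big[\hat Q_t(s_t,a_t)-R_t(s_t,a_t)-\hat V_{t+1}(s_{t+1})\big]$$
is within $2\eta$ of
$$u_t:=\mathbb E\big[U_t(s_t,a_t)-R_t(s_t,a_t)-U_{t+1}(s_{t+1})\big].$$

Keep the same trajectory, but compute $\Delta_t$ from an independent copy of the data. Its expectation is again within $2\eta$ of $u_t$ by Lemma 3, and it is at most $\beta$ by Lemma 4. For the original data we therefore have $\mathbb E\Delta_t(s_t,a_t)\le\beta+4\eta$.

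By (1), the agent's expected return is at least $\mathbb E\hat V_0(s_0)-H(\xi+\beta+4\eta)$. Together with (2), this bounds the loss by $2H\beta+4H\eta+H\xi$. □

## A Negative Case for Every Stationary Learner

The proof of Theorem 1 charges the error $\beta$ at every step. This may look wasteful, but an agent that replans can pay for the same mistake repeatedly.

In the domain below, the agent may pay a fee to redraw a lottery ticket. All tickets have the same true value. In the model, a new ticket and the later lottery draws share the same estimation error, so a new ticket appears to be worth the fee. Each real ticket lacks that error, and the agent pays to replace it.

**Theorem 2.** *Let $H\ge3$, $\epsilon\le1/60$ and*
$$m\le10^{-8}\min\Big\{\frac{H^{3/2}\sqrt F}{\epsilon},\ \frac F{\ln H}\Big\}.$$
*For every stationary learner, there is a domain in which it has loss greater than $\epsilon$ with every $(\epsilon/H^2)$-accurate planner. The domain has two actions, $F$ coins, and $2F+2$ deterministic known factors, each with at most three parents and $H+1$ values.*

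### Proof of Theorem 2

**The dynamics.** Let $h=\lfloor(H-1)/2\rfloor\ge H/4$, and write $x_t\in\{\pm1\}^F$ for the coins at time $t$. The actions are *redraw* and *stop*. The known factors are as follows.

- A *clock* holds $t$.
- A *mode* begins at *start*. Its next value is *drawing* if it is not *closed*, $t<h$, and the action is *redraw*. Otherwise its next value is *closed*.
- A *ticket* $v=(v_1,\dots,v_F)$ begins blank. When the mode is *drawing*, the next value of $v_j$ is $x_{t,j}$. Otherwise it is unchanged.
- For each coin, a *counter* records the number of $+1$s among $x_{h+1,j},\dots,x_{2h,j}$.

Thus the agent may redraw up to $h$ times, and stopping is final. A redraw at time $t$ gives it the ticket $x_{t+1}$, which it sees before its next decision. The counted draws all come after the ticket is settled.

**The learner's error.** Give coin $j$ mean $b_j=\kappa\theta_j$, where $\kappa=1/(3\sqrt m)$. The graph and known tables do not depend on $\theta$. Let $\hat b$ be the vector of learned means, and put
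$$e=\hat b-b,\qquad B=\|e\|_2^2,\qquad\lambda=\frac1{20\sqrt{hF}},\qquad\alpha=\lambda hB,\qquad c=\frac{30\epsilon}h .$$
Apply Lemma 1 to the signs of $\hat b$. A wrong sign forces $|e_j|\ge\kappa$, so we can fix a $\theta$ for which $B\ge F/(72m)$ with probability at least $1/7$. On this event, the hypothesis on $m$ gives
$$B\ge10^6\ln H,\qquad\alpha\ge\frac{\sqrt{hF}}{1440\,m}\ge32c.\tag{3}$$
Also, $m\ge1$ forces $F\ge10^8$, so $\lambda\le10^{-5}$.

Split the event according to whether $\alpha\le1$. One of the two parts has probability at least $1/14$, and we choose the rewards to suit that part. Conditional on any output of the learner, the loss is nonnegative, so it suffices to bound it on the chosen part.

For a ticket $v$, let $w_j=v_j-b_j$, with $w_j=0$ if $v_j$ is blank. Each of $|w_j|$, $|e_j|$ and $|x_{u,j}-b_j|$ is at most $4/3$.

**Case 1: $\alpha\le1$.** At each time $t<h$, the agent receives $c$ unless it obtains a new ticket. The final reward is $(2+g)/8$, where
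$$g=\operatorname{Im}\prod_{j=1}^F\ \prod_{u=h+1}^{2h}\big(1+\mathrm i\lambda w_j(x_{u,j}-b_j)\big).$$
This is a function of the ticket and the counters. Since $|g|\le\exp(2\lambda^2hF)<2$ and $hc\le1/2$, the total reward lies in $[0,1]$.

In the true domain, $\mathbb E[g\mid v]=0$ for every ticket. The loss is therefore exactly $c$ times the expected number of tickets drawn.

In the model, the conditional mean of $g$ is
$$f(v)=\operatorname{Im}\prod_j(1+\mathrm iy_j)^h,\qquad y_j=\lambda w_je_j .$$
Here $h\sum_jy_j^2\le2\lambda\alpha$, so the modulus of the product lies in $[1,1+2\lambda\alpha]$. Its argument is $h\sum_j\arctan y_j$. This is within $\lambda\alpha$ of $\lambda h\langle w,e\rangle$, because $|\arctan y-y|\le y^2/3$ for $|y|\le1$. Hence
$$\big|f(v)-\sin(\lambda h\langle w,e\rangle)\big|\le3\lambda\alpha.\tag{4}$$

For a ticket drawn *in the model*, $\langle w,e\rangle$ has mean $B$ and variance at most $B$. The sine is 1-Lipschitz, so (3) and (4) give
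$$\mathbb Ef\ge\sin\alpha-\alpha/\sqrt B-3\lambda\alpha\ge0.8\alpha.$$

Call a ticket *ordinary* if $|\langle w,e\rangle|\le B/10$. By (4), an ordinary ticket has $f(v)\le0.2\alpha$. The blank ticket is ordinary. For a ticket drawn *in the true domain*, $\langle w,e\rangle$ has mean zero. By Hoeffding's inequality, such a ticket is ordinary except with probability $2\exp(-B/200)$.

Suppose the agent holds an ordinary ticket and may still redraw. In the model, redrawing once and then stopping beats stopping now by at least $0.6\alpha/8-c\ge c$. An $(\epsilon/H^2)$-accurate planner therefore stops with probability at most $\epsilon/(H^2c)\le1/(30h)$.

By a union bound, the agent draws all $h$ tickets except with probability $2h\exp(-B/200)+1/30<1/2$. Its loss is at least $\frac1{14}\cdot\frac12\cdot hc>\epsilon$.

**Case 2: $\alpha>1$.** Now $hB>20\sqrt{hF}$, and a single bet exposes the error. Let
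$$Y=\sum_jw_j\sum_{u=h+1}^{2h}(x_{u,j}-b_j).$$
The only reward is the final one. It equals $1/2$ if the ticket is blank, and $\mathbf 1[Y>10\sqrt{hF}]$ otherwise.

In the true domain, given any ticket, $Y$ has mean 0 and variance at most $2hF$. By Chebyshev's inequality, a non-blank ticket is worth at most $0.02$.

In the model, after one redraw, $Y$ has mean $hB$. It is a sum of independent terms indexed by $j$, so its variance is at most $\sum_j2(h+h^2e_j^2)=2hF+2h^2B$. The threshold is below $hB/2$. By Chebyshev's inequality, the bet fails with probability at most
$$\frac{4(2hF+2h^2B)}{(hB)^2}\le\frac8{400}+\frac8B\le0.03 .$$
At time 0, the model thus values *redraw* at $0.97$ or more and *stop* at $1/2$. The planner redraws with probability at least $0.99$. The loss is at least $\frac1{14}(0.99)(0.48)>\frac1{60}\ge\epsilon$. □

Additional actions can be made copies of *stop*. The two theorems then determine the threshold.

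**Corollary 1.** *Let $H\ge3$, $\epsilon\le1/60$ and $F\ge H^5\ln^2|A|/\epsilon^2$, and fix an $(\epsilon/H^2)$-accurate planner. The least $m$ for which some stationary learner has loss at most $\epsilon$ in every domain is $\Theta(H^{3/2}\sqrt F/\epsilon)$, with absolute constants. The ML learner attains this order.*

*Proof.* Under the assumption on $F$, the first term attains the minimum in Theorem 2. Under the same assumption, $m\ge144H^{3/2}\sqrt F/\epsilon$ makes each term of Theorem 1 at most $\epsilon/3$. □

A lower threshold saves experience directly. Suppose there are $N$ unknown rows, and an exploration policy uses each of them with probability at least $q$ per episode. Think of each row's outcomes as drawn in advance. By a Chernoff bound, $O((m+\ln(N/\epsilon))/q)$ episodes reveal the first $m$ outcomes of every row except with probability $\epsilon$, which adds at most $\epsilon$ to the loss. With the other parameters fixed and $N$ polynomial in $F$, this is $O(\sqrt F)$ episodes.

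## Learning One Model per Depth

The lower bound depends on the same estimation error appearing at different times. The nodes of SS and FSSS already carry a depth, so it is easy to prevent this. Following the phased sampling of Kearns and Singh (1999), split each row's samples into $H$ groups of size $n=\lfloor m/H\rfloor$. Use the ML estimate from group $t$ for all simulated transitions at time $t$.

**Proposition 2.** *For $m\ge H$, this model combined with any $\xi$-accurate planner has loss at most $H^2\sqrt{\ln|A|/m}+H\xi$.*

*Proof.* Identity (1) still holds, with the time-$t$ transitions in $\Delta_t$. Let $Z_t$ be group $t$ and $Z_{-t}$ the remaining data. The function $\hat V_{t+1}$ is determined by $Z_{-t}$. So $\mathbb E\Delta_t(s,a)=0$ for fixed $(s,a)$, and (2) holds with $\beta=0$.

For the agent, $I(Z_t;s_t,a_t\mid Z_{-t})\le H\ln|A|$. Condition on $(Z_{-t},s_t,a_t)$ and apply Lemma 2 to $Z_t$, with $n$ in place of $m$. The inequalities of Pinsker and Jensen give $\mathbb E\Delta_t(s_t,a_t)\le\sqrt{H\ln|A|/(2n)}$. Sum over $t$ and use $n\ge m/(2H)$. □

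Although the environment is stationary, requiring the learned model to be stationary therefore costs a factor of order $\sqrt F$ in data, for fixed $H$, $|A|$ and $\epsilon$.

## Related Work and Conclusions

The classical analyses of DBN learning (Kearns and Koller 1999; Li, Littman, and Walsh 2008) make the learned transition law accurate in total variation. Guo et al. (2021) take the same route for general decision problems over product distributions, with a sample size linear in the dimension. Proposition 1 shows that this route cannot give a sublinear threshold.

Lu et al. (2024) study the plug-in model for factored MDPs with additive rewards and a simulator, and state their rates up to logarithmic factors. Since $F$ is itself at most logarithmic in the number of states, our question concerns a finer scale. Plug-in planning is minimax optimal up to logarithmic factors in flat MDPs over a range of accuracies (Agarwal, Kakade, and Yang 2020), and in MDPs with observed exogenous inputs (Wan et al. 2024). In DBNs it is optimal among stationary learners, but not among all methods.

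The closest analysis we know is that of Kalyanakrishnan, Shah, and Guguloth (2025). For flat MDPs, they identify the reuse of a sample at different times as the source of bias, and control it by showing that reuse is rare. In a DBN with $F\gg m$, reuse can occur in nearly every simulated trajectory. Lemmas 3 and 4 show that it remains harmless down to $m$ of order $\sqrt F$.

Several ingredients come from statistics. The square-root scale is familiar from sample amplification (Axelrod et al. 2020) and from testing product distributions (Canonne et al. 2017), and our lottery adapts the inner-product statistic used in such tests. Bounding selection bias by mutual information is due to Russo and Zou (2016) and Xu and Raginsky (2017). To our knowledge, neither a sublinear threshold for planning in a learned DBN with arbitrary rewards nor a matching lower bound was known.

Our results concern the expected loss of an episode once the rows have been sampled. They do not give a PAC-MDP exploration bound, and by Proposition 1 a frozen model with $m\ll F$ can still fail at some states. We have not shown that the second term of Theorem 1 is tight, so the threshold for smaller $F$ remains open. The lower bound uses a non-additive reward and an accurate planner. It would be interesting to know whether a deliberately short-sighted planner, which declines to keep buying tickets, can improve the factor $H^{3/2}$.
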